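# The Error Floor of Augmented Lagrangian Gossip with Finite Inner Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AL–G algorithm of Jakovetić, Xavier and Moura alternates a gossip inner loop with a multiplier update. In its implementable form, the inner loops are finite and each node updates its multipliers with the last values it received. We show that this form is not exact, and for long inner loops we determine its worst-case limiting error up to absolute constants.

Let $A$ be the sum of the reciprocal link success probabilities, $\Delta$ the network diameter, and $\rho_0,\tau_0$ the penalty and duration of the *first* inner loop. Let the constraint sets lie within distance $R$ of the starting point. Suppose that every inner loop lasts at least an absolute constant times $\Delta A^2$, and that the penalty stays at least $\rho_0$ and at most doubles from one loop to the next. Then, on every connected network, a scalar quadratic problem has expected limiting error at least $\rho_0AR^2/(600\tau_0)$, however long the later loops are. Conversely, a constant penalty and doubling durations achieve $300\rho_0AR^2/\tau_0$ on every convex problem with such constraint sets, under the usual regularity condition.

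For arbitrary predetermined penalties, and predetermined durations bounded away from zero, we also show that AL–G converges to the solution with probability zero on almost every unconstrained scalar quadratic problem. These results hold even if no link ever fails.

**Keywords:** Distributed optimization, augmented Lagrangian, gossip, stale information, lower bound

## I. Introduction

Consider a network of $N$ nodes that solve

$$
\text{minimize } f(x):=\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal X_i,\quad i=1,\dots,N, \tag{1}
$$

where only node $i$ knows the convex cost $f_i$ and the convex set $\mathcal X_i$. Jakovetić, Xavier and Moura [1] proposed the AL–G algorithm for solving (1) with one-directional, unacknowledged transmissions. They proved that its inner loop, run forever, minimizes the augmented Lagrangian.

In an implementation, the inner loop is stopped, and each end of a link updates its own copy of the link's multiplier. Reference [1] notes that the two copies may then differ. It asserts, on the evidence of simulations, that the overall algorithm still converges to a solution.

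This paper shows that the assertion fails, and determines how much longer inner loops can help. We prove the following.

1. *A floor.* For long inner loops and penalties as in the abstract, the worst-case limiting error is $\Omega(\rho_0AR^2/\tau_0)$ on every network (Theorem 4). The later durations and penalties may be chosen with full knowledge of the problem and of the past.
2. *A matching upper bound.* One schedule attains $O(\rho_0AR^2/\tau_0)$ in every dimension, with nonsmooth costs and bounded private constraints (Theorem 8).
3. *The same effect on general smooth scalar problems.* For long inner loops and a penalty that is large relative to the curvature, at least a third of the derivative left by the first inner loop remains forever, in expectation and up to a small error. If the ratio $\tau/\rho$ of duration to penalty is large and fixed, the entire infinite run moves, in the same sense, no farther than one gradient step of size $\tau/(\rho A)$ (Theorem 5).
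4. *No exact predetermined schedule.* For any penalties, and any durations bounded away from zero, convergence to the solution has probability zero on generic scalar quadratics (Theorem 10).

The mechanism is as follows. The inner loop moves the optimality residual around the network like a mass. Once this mass has mixed, on average between a third and a half of it is *in flight*: it comes from changes that a neighbor has not yet heard about. The multiplier update deletes that part, and the deleted mass becomes a permanent linear term in the objective.

**Comparison with existing work.** We review the work on inexact multiplier methods, then the work on lost and stale information, and then the sources of our tools. We know of no earlier lower or upper bound on the limiting error of the implementable AL–G.

**Inexact multiplier methods.** Summable inner errors do not harm the classical method of multipliers [2]. With reliable broadcasts and smooth, strongly convex costs, a sufficiently large fixed number of randomized inner steps gives linear convergence [3]. In both settings each constraint has a single multiplier. In our floor example the inner errors are also summable, and yet the limit is wrong.

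**Lost and stale information.** Reference [4] gives a numerical example in which disagreement about dual variables prevents convergence. Reference [5] shows that a small disagreement can move minimizers far apart. Packet losses bias average consensus [6] and push-sum [7], and delays bias consensus-based optimization [8]. The fragility of node-based ADMM and of methods that rely on a conserved quantity is discussed in [9], [10]. Here the disagreement is generated by the algorithm itself, and we bound its effect from both sides on every network. The relaxed ADMM of [9] is exact under asymmetric losses, so our floor is a property of AL–G and not of the communication model.

**Tools.** Viewing Gauss–Seidel as pushing residuals is classical; see, e.g., [11]. Keeping undelivered mass on the links follows [12]. Our transport process is a version of the meteor process of [13]. The last step in the proof of Theorem 8 is the proximal point argument of [2].

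**Paper organization.** Section II gives the model. Section III recalls AL–G and describes its residual. Section IV proves the lower bound, and Section V the upper bound. Section VI treats arbitrary predetermined schedules and a variant with a single time scale. Section VII concludes. The Appendix proves two auxiliary lemmas.

## II. Problem model

**Network model.** The supergraph is connected and undirected. It has $N\ge2$ nodes, $M$ edges and diameter $\Delta$. Node $i$ has neighborhood $\Omega_i$ and degree $d_i$. Sums over $(i,j)$ run over the $2M$ arcs.

**Optimization model.** We write $|\cdot|$ for the Euclidean norm and $f^\star$ for the optimal value of (1).

*Assumption 1.* The functions $f_i:\mathbb R^m\to\mathbb R$ are convex. The sets $\mathcal X_i$ are closed and convex, and their relative interiors have a common point.

Let $\mathcal P(R)$ be the class of problems that satisfy Assumption 1 and have $\mathcal X_i\subset\{x:|x|\le R\}$ for all $i$. Reference [1] also requires coercive costs. The quadratic costs in Theorems 4 and 10 are coercive.

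**Communication model and link failures.** As in [1], every node and every arc has an independent Poisson clock, whose rate we normalize to one. A transmission on $(i,j)$ succeeds with probability $\pi_{ij}\in(0,1]$, independently of the past. There are thus two kinds of *events*, generated by independent Poisson processes: *ticks* of node $i$, at rate $1$, and *deliveries* $i\to j$, at rate $\pi_{ij}$. Define

$$
A=\sum_{(i,j)}\frac1{\pi_{ij}},\qquad D=2M+2A,\qquad c=\frac AD .
$$

Since $A\ge 2M$, we have $D\ge 6M$ and $1/3\le c<1/2$.

**Time slotting.** Slot $t=0,1,\dots$ is one inner loop. It has a finite duration $\tau_t$ and a penalty $\rho_t>0$ common to all nodes. The sequence $(\tau_t,\rho_t)$ is the *schedule*. Section IV uses the following assumption.

*Assumption 2.* The pair $(\tau_0,\rho_0)$ is fixed. For $t\ge1$, the pair $(\tau_t,\rho_t)$ may depend on the problem and on everything that happened before slot $t$, and $\rho_0\le\rho_t\le2\rho_{t-1}$.

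The penalty sequences $t^{1.3}+1$ and $1.15^t+3$ used in [1] satisfy these inequalities.

## III. The AL–G algorithm and its residual

### A. The algorithm

Node $i$ stores $x_i$. For each $j\in\Omega_i$ it also stores a link variable $y_{ij}$, multipliers $\mu_{ij},\nu_{ij}$, and the last received value $\hat y_{ji}$ of $y_{ji}$. In the notation of [1], $\nu_{ij}=\operatorname{sign}(j-i)\lambda_{(i,j)}$, and $\hat y_{ji}$ is the locally available value $y^L_{ji}$. Write $\rho$ for the current penalty.

At a tick of node $i$,

$$
x_i\leftarrow\arg\min_{x\in\mathcal X_i}\Big\{f_i(x)+\sum_{j\in\Omega_i}\Big(\mu_{ij}^\top x+\frac\rho2|x-y_{ij}|^2\Big)\Big\}. \tag{2}
$$

At a delivery $j\to i$,

$$
\hat y_{ji}\leftarrow y_{ji},\qquad y_{ij}\leftarrow\frac{x_i+y_{ji}}2+\frac{\mu_{ij}-\nu_{ij}}{2\rho}. \tag{3}
$$

At the end of a slot, without communication,

$$
\mu_{ij}\leftarrow\mu_{ij}+\rho(x_i-y_{ij}),\qquad \nu_{ij}\leftarrow\nu_{ij}+\rho(y_{ij}-\hat y_{ji}). \tag{4}
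$$

These are equations (11), (13) and (10) of [1]. The variables $y,\hat y,\mu,\nu$ start at zero, and each $x_i$ is initialized by one application of (2). We write $x_i^t$ for the value of $x_i$ at the end of slot $t$.

The primal variables $z=(\{x_i\},\{y_{ij}\})$ are the vertices of a *virtual graph*, in which each edge $\{i,j\}$ becomes the path $x_i,y_{ij},y_{ji},x_j$. Let $\mathcal L$ be its Laplacian. Put $b_i=\sum_j\mu_{ij}$ and $b_{ij}=\nu_{ij}-\mu_{ij}$, and let $F_i$ be $f_i$ plus the indicator function of $\mathcal X_i$. Each event minimizes

$$
\Phi(z)=\sum_iF_i(x_i)+b^\top z+\frac\rho2z^\top\mathcal Lz
$$

over one vertex $a$. Let $\deg_a$ be the degree of $a$ and $\operatorname{rate}_a$ the rate of its event. Then

$$
\sum_a\deg_a/\operatorname{rate}_a=D. \tag{5}
$$

### B. The residual

Define the *mismatch*

$$
\delta=\sum_{(i,j)}\nu_{ij}.
$$

It is zero whenever the two copies of each link multiplier agree.

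Let $\sigma_i\in\partial F_i(x_i)$ be the subgradient given by the optimality condition of the latest update (2) at node $i$. We define vectors with one entry for each node and two entries for each arc, and we call these positions *sites*. The *residual* is $r=\gamma+\rho w$, where

$$
\begin{aligned}
\gamma_i&=\sigma_i+b_i, & w_i&=\textstyle\sum_{j\in\Omega_i}(x_i-y_{ij}),\\
\gamma_{ij}&=b_{ij}, & w_{ij}&=2y_{ij}-x_i-\hat y_{ji},\\
\hat\gamma_{ij}&=0, & \hat w_{ij}&=\hat y_{ij}-y_{ij}.
\end{aligned}
$$

The entries $\hat r_{ij}$ are *in flight*. We write $\mathbf 1^\top r$ for the sum of the entries of $r$, and $\|r\|$ for the sum of their Euclidean norms. Note that

$$
(\mathcal Lz)_i=w_i,\qquad(\mathcal Lz)_{ij}=w_{ij}+\hat w_{ji}. \tag{6}
$$

Hence the vector with entries $r_i$ and $r_{ij}+\hat r_{ji}$ is a subgradient of $\Phi$ at $z$.

*Lemma 3 (Transport of the residual).*

1. At all times, $\mathbf 1^\top r=\mathbf 1^\top\gamma=\sum_i\sigma_i+\delta$.
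2. A tick that moves $x_i$ by $v$ sets $r_i$ to zero and adds $-\rho v$ to each $r_{ij}$. Moreover, $\rho d_i|v|\le|r_i|$.
3. A delivery $j\to i$ moves $y_{ij}$ by $v=-(r_{ij}+\hat r_{ji})/(2\rho)$. It sets $r_{ij}$ and $\hat r_{ji}$ to zero, and adds half of their sum to each of $r_i$ and $\hat r_{ij}$.
4. After (4), the new $\gamma$ is the old $r$ with its in-flight entries set to zero. The mismatch decreases by $\sum_{(i,j)}\hat r_{ij}$.

In particular, $\|r\|$ does not increase during a slot.

*Proof.* The entries of $w$ sum to zero and those of $b$ sum to $\delta$, which gives part 1.

Let a tick change $\sigma_i$ by $\sigma'$. Optimality in (2) says that $r_i+\sigma'+\rho d_iv=0$. Monotonicity of $\partial F_i$ gives $v^\top\sigma'\ge0$, so $\rho d_i|v|\le|r_i|$. The only other entries that involve $x_i$ are the $r_{ij}$. This proves part 2.

The first assignment in (3) moves $\hat r_{ji}$ into $r_{ij}$. The second makes $r_{ij}$ zero and changes each of $r_i$ and $\hat r_{ij}$ by $-\rho v$. This proves part 3.

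Update (4) adds $\rho w_i$ to $b_i$ and $\rho w_{ij}$ to $b_{ij}$. It adds $\rho\sum(y_{ij}-\hat y_{ji})=-\sum\hat r_{ij}$ to $\delta$. This proves part 4. ∎

**Absorption.** Suppose that $m=1$, $\mathcal X_i=\mathbb R$, and $f_i'$ is $L$-Lipschitz. Then $\sigma'=hv$ for some $h\in[0,L]$. A tick therefore *absorbs* the amount $\beta r_i$, where

$$
\beta=\frac h{h+\rho d_i}\le\min\Big\{1,\frac L{\rho d_i}\Big\}. \tag{7}
$$

It lowers $\sigma_i$ by this amount and divides the rest of $r_i$ equally among the $r_{ij}$.

## IV. Lower bound on the limiting error

**Assumptions and statement of the results.** Let $\tau^\star=C_0\Delta A^2$, where $C_0$ is a sufficiently large absolute constant.

*Theorem 4 (Error floor).* Fix a network, link probabilities, $R>0$, $\rho_0>0$ and $\tau_0\ge\tau^\star$. Consider the problem in $\mathcal P(R)$ given by

$$
f_i(x)=\frac H{2N}\Big(x+\frac R3\Big)^2,\qquad\mathcal X_i=[-R,R],\qquad H=\frac{\rho_0D}{2\tau_0}.
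$$

For every schedule that satisfies Assumption 2 and has $\tau_t\ge\tau^\star$ for all $t$, and for every node $i$,

$$
\mathrm E\Big[\liminf_{t\to\infty}f(x_i^t)-f^\star\Big]\ge\frac{\rho_0AR^2}{600\,\tau_0}.
$$

In this example all nodes have the same cost and constraint, so each could solve the problem alone. We derive Theorem 4 from a result on general smooth scalar problems. For $\theta\in(0,1)$, put

$$
s_\theta=12\Delta D\,\lceil\log_2(2/\theta)\rceil .
$$

*Theorem 5.* Let $0<\theta\le1/200$. Let the schedule satisfy Assumption 2, with $\tau_t\ge s_\theta$ for all $t$. Let $m=1$ and $\mathcal X_i=\mathbb R$, and let each $f_i$ be convex with an $L$-Lipschitz derivative, where $L\le\theta\rho_0/s_\theta$. Orient the line so that $f'(0)\ge0$, and put $S=\sum_i|f_i'(0)|$. Then:

1. Almost surely, $x_i^t-x_j^t\to0$ for all $i,j$, the mismatch converges to a limit $\delta_\infty$, and $f'(x_i^t)\to g_\infty:=-\delta_\infty$.
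2. Let $g_{\rm first}=\sum_if_i'(x_i^0)$ be the derivative left by the first slot. Then
$$\mathrm E g_\infty\ge c\,\mathrm Eg_{\rm first}-300\,\theta S.$$
3. If $\tau_t\le\kappa\rho_t$ for all $t$, with a constant $\kappa\ge s_\theta/(\theta\rho_0)$, then all $x_i^t$ converge almost surely to a point $x_\infty$, and
$$\mathrm E|x_\infty|\le\frac\kappa A\big(f'(0)+300\,\theta S\big).$$

The bound in part 3 does not depend on how far away the solution is.

**Auxiliary Lemmas.** Without absorption, each event acts on the residual by a column-stochastic matrix. Let $T_s$ be the product of these matrices over a time interval of length $s$, and let $\mathbf 1_a$ be the unit mass at site $a$. Define a probability vector $\varphi$ by

$$
\varphi_i=\frac{d_i}D,\qquad\varphi_{ij}=\frac1{D\pi_{ji}},\qquad\hat\varphi_{ij}=\frac1{D\pi_{ij}} .
$$

Its in-flight entries sum to $c$. The next lemma is proved in the Appendix.

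*Lemma 6 (Mixing).* We have $\mathrm ET_s\varphi=\varphi$. For all sites $a,b$,

$$
\mathrm E\|T_{s_\theta}(\mathbf 1_a-\mathbf 1_b)\|\le\theta,\qquad\int_0^\infty\mathrm E\|T_s(\mathbf 1_a-\mathbf 1_b)\|\,ds\le s_\theta .
$$

From now on, $r_t,\gamma_t,\delta_t$ denote values at the start of slot $t$, and $\bar r_t$ is the residual at its end, before (4). Put $p_t=\mathbf 1^\top r_t$. We write $p^+$ and $p^-$ for the positive and negative parts of a number $p$.

*Lemma 7 (One slot).* Under the hypotheses of Theorem 5, there are random variables $Z_t\ge0$ and $q_t,\xi_t\in[0,1]$ such that $\mathrm EZ_t\le4\theta\,\mathrm E\|r_t\|$, $\mathrm E\xi_t=c$, $\xi_t$ is independent of $(p_t,q_t)$, and the following hold.

1. Throughout slot $t$, $|\mathbf 1^\top r|\le|p_t|+Z_t$. After its first $s_\theta$ time units, also $\|r\|\le|p_t|+Z_t$.
2. Each of the following is at most $Z_t$ in absolute value:
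$$
\mathbf 1^\top\bar r_t-q_tp_t,\qquad p_{t+1}-(1-\xi_t)q_tp_t,\qquad\delta_{t+1}-\delta_t+\xi_tq_tp_t .
$$
3. $\|\gamma_{t+1}\|\le|p_t|+Z_t$ and $\|r_{t+1}\|\le3|p_t|+5Z_t+2\|\gamma_t\|$.

*Proof.* Consider a window of length $s_\theta$ in the slot, and condition on the past up to its start. Let $r$ be the residual there, $p=\mathbf 1^\top r$, and $T$ the transport matrix of the window. Put $u=T\varphi$.

Let $\alpha$ be the sum of the absolute amounts absorbed in the window. By (7) and the monotonicity of the norm,

$$
\mathrm E\alpha\le s_\theta(L/\rho_t)\|r\|\le\theta\|r\|.
$$

Since $r-p\varphi=\sum_{a,b}r_a\varphi_b(\mathbf 1_a-\mathbf 1_b)$, Lemma 6 gives $\mathrm E\|Tr-pu\|\le\theta\|r\|$. Thus $Z=\alpha+\|Tr-pu\|$ has mean at most $2\theta\|r\|$.

Stochastic matrices do not increase the norm, so the residual at the end of the window is within $\alpha$ of $Tr$, and hence within $Z$ of $pu$. During the window, the total residual stays within $Z$ of $p$.

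Let $Z'$ and $Z''$ be these errors for the first and the last window of the slot. The two windows may overlap. Put $Z_t=Z'+Z''$.

At the end of the first window, the norm of the residual is at most $|p_t|+Z'$. Its positive mass is at most $p_t^++Z'$, and its negative mass is at most $p_t^-+Z'$. Neither transport nor absorption increases any of these three quantities. Hence, throughout the slot, $\mathbf 1^\top r$ is within $Z'$ of the segment between $0$ and $p_t$. This proves part 1.

Let $q_tp_t$ be the point of that segment closest to the total residual at the start of the last window. Let $u_t$ be the vector $u$ of the last window, and let $\xi_t$ be its in-flight mass. Since $\tau_t$ is known at the start of the slot, the events in the last window are independent of $(p_t,q_t)$. By Lemma 6, $\mathrm E\xi_t=c$. We have

$$
\|\bar r_t-q_tp_tu_t\|\le Z_t,
$$

so part 2 follows from parts 1 and 4 of Lemma 3.

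Let $a_t$ be the vector of net amounts absorbed at the nodes during the slot. Each absorption lowers the norm by at least the absolute amount absorbed. Treating the first window and the rest of the slot separately gives

$$
\|\bar r_t\|+\|a_t\|\le|p_t|+2Z_t.
$$

At the end of the slot, $\gamma$ equals $\gamma_t-a_t$, so $\rho_tw=\bar r_t-\gamma_t+a_t$. Update (4) does not change $w$. Therefore

$$
r_{t+1}=\gamma_{t+1}+\frac{\rho_{t+1}}{\rho_t}(\bar r_t-\gamma_t+a_t).
$$

Part 3 follows, because $\|\gamma_{t+1}\|\le\|\bar r_t\|\le|p_t|+Z_t$ and $\rho_{t+1}\le2\rho_t$. ∎

**Proof of Theorem 5–1.** The initialization acts as one tick at each node, starting from $x_i=0$ and $r_i=f_i'(0)$. Hence

$$
\|r_0\|\le S,\qquad\|\gamma_0\|\le S,\qquad|p_0-f'(0)|\le\theta S .
$$

Let $\Sigma_p,\Sigma_\gamma,\Sigma_r,\Sigma_Z$ be the sums of the expectations of $|p_t|,\|\gamma_t\|,\|r_t\|,Z_t$ over $t=0,\dots,n$. They are finite by induction, using Lemma 7. That lemma also gives $\mathrm E|p_{t+1}|\le(1-c)\mathrm E|p_t|+\mathrm EZ_t$, and so

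$$
\begin{aligned}
c\Sigma_p&\le|p_0|+\Sigma_Z, &\Sigma_\gamma&\le S+\Sigma_p+\Sigma_Z,\\
\Sigma_r&\le S+3\Sigma_p+5\Sigma_Z+2\Sigma_\gamma,\qquad&\Sigma_Z&\le4\theta\Sigma_r .
\end{aligned} \tag{8}
$$

As $c\ge1/3$, these imply $\Sigma_r\le18S+88\theta\Sigma_r$. Since $\theta\le1/200$, letting $n\to\infty$ gives

$$
\Sigma_r\le33S,\qquad\Sigma_Z\le132\,\theta S,\qquad\Sigma_\gamma\le7S. \tag{9}
$$

Thus $\|r_t\|$ and $\|\gamma_t\|$ are almost surely summable. Since $|\delta_{t+1}-\delta_t|\le\|r_t\|$, the mismatch converges, almost surely and in $L^1$.

During slot $t$, the norm of the residual plus the total absolute amount absorbed so far is at most $\|r_t\|$. Hence $\rho_t\|w\|\le\|r_t\|+\|\gamma_t\|$.

Take a virtual edge $\{a,b\}$ with $z_a>z_b$, and sum $\mathcal Lz$ over the vertices whose value is at least $z_a$. By (6), this gives $z_a-z_b\le\|w\|$. Consequently, throughout slot $t$,

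$$
|x_i-x_j|\le\frac{3\Delta}{\rho_0}\big(\|r_t\|+\|\gamma_t\|\big). \tag{10}
$$

The right side tends to zero. Finally, $\sum_jf_j'(x_j^t)=p_{t+1}-\delta_{t+1}\to-\delta_\infty$. Since the derivatives are Lipschitz, part 1 follows.

**Proof of Theorem 5–2.** By Lemma 7, $\mathrm Ep_{t+1}^-\le(1-c)\mathrm Ep_t^-+\mathrm EZ_t$. Also $p_0^-\le\theta S$. Hence $c\sum_t\mathrm Ep_t^-\le133\,\theta S$. Summing the increments of the mismatch gives

$$
g_\infty\ge\xi_0q_0p_0-Y,\qquad Y:=\sum_{t\ge1}\xi_tp_t^-+\sum_{t\ge0}Z_t,\qquad\mathrm EY\le265\,\theta S. \tag{11}
$$

Since $\delta_0=0$, we have $g_{\rm first}=\mathbf 1^\top\bar r_0$. Therefore

$$
\mathrm E[\xi_0q_0p_0]=c\,\mathrm E[q_0p_0]\ge c\,(\mathrm Eg_{\rm first}-4\theta S). \tag{12}
$$

Part 2 follows from (11) and (12).

**Proof of Theorem 5–3.** Let $\bar z=D^{-1}\sum_a(\deg_a/\operatorname{rate}_a)z_a$, which is a weighted average by (5). Initially $|\bar z|\le S/(\rho_0D)$.

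Let $v_a$ be the step that vertex $a$ would take in the current state. By Lemma 3, the expected path length of $\bar z$ grows at rate

$$
D^{-1}\sum_a\deg_a|v_a|\le\|r\|/(\rho_tD).
$$

By part 1 of Lemma 7, the initial value of $|\bar z|$ plus the expected total path length is at most

$$
\frac{S+s_\theta\Sigma_r}{\rho_0D}+\frac{\kappa(\Sigma_p+\Sigma_Z)}D\le\frac\kappa A\big(f'(0)+216\,\theta S\big).
$$

Here we used (8), (9), $s_\theta/\rho_0\le\theta\kappa$ and $D\ge2A$. So $\bar z$ converges almost surely. Since $w\to0$, all primal variables have the same limit. ∎

**Proof of Theorem 4.** Take $\theta=10^{-5}$, and first run the algorithm without the constraints, with the same events and the same schedule. Here $L=H/N$ and $S=f'(0)=HR/3$. If $C_0$ is large enough, the hypotheses of Theorem 5 hold and $60\Delta D/\tau_0\le\theta$.

*The first slot leaves half of the derivative.* We have $r_0\ge0$ and $(1-\theta)S\le p_0\le S$. At time $s$ in slot $0$, we have $0\le r\le T_sr_0$ entrywise. By (7) and Lemma 6, the expected amount absorbed in this slot is at most

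$$
\int_0^{\tau_0}\sum_i\frac L{\rho_0d_i}\,\mathrm E(T_sr_0)_i\,ds\le\frac{NL\tau_0}{\rho_0D}S+\frac{Ls_\theta}{\rho_0}S\le\Big(\frac12+\theta\Big)S .
$$

Hence $\mathrm Eg_{\rm first}\ge(1/2-2\theta)S$.

*With high probability the constraints play no role.* By Lemmas 3 and 7,

$$
|\delta_{t+1}|+|p_{t+1}|\le|\delta_t|+\|\bar r_t\|\le|\delta_t|+|p_t|+Z_t .
$$

Let $\bar x$ be the plain average of the $x_i$. At all times,

$$
H|\bar x+R/3|=|\mathbf 1^\top r-\delta|\le S+\sum_tZ_t .
$$

By (9) and (10), the supremum of $|x_i-x_j|$ over all nodes and times has mean at most $120\Delta S/\rho_0\le\theta R/3$. Therefore $|x_i+R/3|\le R/3+Y'$ for all nodes and times, where $Y'\ge0$ and $\mathrm EY'\le133\,\theta R/3$.

By Markov's inequality, the event $\mathcal B=\{Y'\le R/3\}$ has probability at least $1-133\theta$. On $\mathcal B$ every $x_i$ stays in $[-R,R]$, so the constrained and unconstrained runs coincide.

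*The limiting error.* Since $0\le\xi_0q_0p_0\le S$, (11) and (12) give

$$
\mathrm E\big[|g_\infty|\,1_{\mathcal B}\big]\ge c\big(\tfrac12-6\theta\big)S-133\,\theta S-265\,\theta S\ge0.45\,cS .
$$

On $\mathcal B$, the error $f(x_i^t)-f^\star$ tends to $g_\infty^2/(2H)$. Off $\mathcal B$, it is nonnegative. By Jensen's inequality, the expected limiting error is at least

$$
\frac{(0.45\,cS)^2}{2H}=\frac{0.45^2\,c}{36}\cdot\frac{\rho_0AR^2}{\tau_0}\ge\frac{\rho_0AR^2}{600\,\tau_0}.\qquad∎
$$

## V. A matching upper bound

**Statement of the result.** We return to general dimension, nonsmooth costs and private constraints.

*Theorem 8.* Let $\rho_t=\rho$ and $\tau_t=2^t\tau_0$, where $\tau_0\ge17D^2$. For every problem in $\mathcal P(R)$, the following hold almost surely: the mismatch converges to a limit $\delta_\infty$, $x_i^t-x_j^t\to0$ for all $i,j$, and every limit point of $x_i^t$ minimizes $f(x)+\delta_\infty^\top x$ over $\bigcap_j\mathcal X_j$. Moreover,

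$$
\mathrm E\Big[\limsup_{t\to\infty}f(x_i^t)-f^\star\Big]\le\frac{300\,\rho AR^2}{\tau_0}.
$$

Since $D\le3A$, the condition on $\tau_0$ holds when $\tau_0\ge\tau^\star$. Thus, among the schedules of Theorem 4 with a given first slot, the best worst-case limiting error on $\mathcal P(R)$ is $\Theta(\rho_0AR^2/\tau_0)$, with absolute constants.

**Auxiliary Lemma.** We need a bound on the residual at the last instant of a slot.

*Lemma 9.* Consider a problem in $\mathcal P(R)$, and a slot with deterministic penalty $\rho$ and deterministic duration $\tau\ge17D^2$. Suppose that the residual at its start is bounded and satisfies $\mathrm E\|r\|^2\le(\rho DR)^2$. Then, at its end, $\mathrm E\|r\|^2\le(23\rho DR/\tau)^2$.

*Proof.* Write $n=\|r\|$. Let $z'$ be any point with $x_i'\in\mathcal X_i$, and put $e=z-z'$, so that $|e_i|\le2R$. The subgradient given after (6) yields

$$
\Phi(z)-\Phi(z')\le\sum_ir_i^\top e_i+\sum_{(i,j)}\Big((r_{ij}+\hat r_{ji})^\top e_{ij}-\frac\rho2|e_{ij}-e_i|^2\Big).
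$$

Write $e_{ij}=e_i+(e_{ij}-e_i)$ and maximize over the second summand. This gives

$$
\Phi(z)-\inf\Phi\le2Rn+\frac{n^2}{2\rho}. \tag{13}
$$

Let $v_a$ be the step that vertex $a$ would take, and put $Q=\sum_a\rho\deg_a|v_a|$. By strong convexity in the block, this step lowers $\Phi$ by at least $\frac\rho2\deg_a|v_a|^2$. By (5) and the Cauchy–Schwarz inequality, $\Phi$ decreases at an expected rate of at least $Q^2/(2\rho D)$.

Define

$$
\ell_i=|r_i|-\rho d_i|v_i|,\qquad\ell_{ij}=|r_{ij}|+|\hat r_{ji}|-2\rho|v_{ij}|.
$$

By Lemma 3, $\ell_a\ge0$ and $\sum_a\ell_a=n-Q$. The event at $a$ lowers $n$ by at least $\ell_a$, and so lowers $n^2$ by at least $n\ell_a$. Every event has rate at least $2/D$. Hence $Dn^2$ decreases at an expected rate of at least $2n(n-Q)\ge n^2-Q^2$.

As functions of the time $s$ in the slot, put

$$
V=D\,\mathrm E\big[2\rho(\Phi-\inf\Phi)+n^2\big],\qquad\psi=(\mathrm En^2)^{1/2}.
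$$

The two rate estimates and (13) give

$$
V'\le-\psi^2,\qquad V\le4\rho DR\,\psi+2D\psi^2 .
$$

At each time, therefore, either $V'\le-V^2/(8\rho DR)^2$ or $V'\le-V/(4D)$. One of these holds on at least half of $[0,\tau/2]$, and $V$ is nonincreasing.

In the first case, integrating $(1/V)'$ gives $V(\tau/2)\le256(\rho DR)^2/\tau$. In the second case, $V(0)\le3D(\rho DR)^2$ gives

$$
V(\tau/2)\le3D(\rho DR)^2e^{-\tau/(16D)}\le256(\rho DR)^2/\tau,
$$

where we used $e^{-u}\le6/u^3$ and $\tau\ge17D^2$.

Finally, $\psi$ is nonincreasing by Lemma 3. So $\psi(\tau)^2\le(2/\tau)V(\tau/2)\le512(\rho DR/\tau)^2$. ∎

**Proof of Theorem 8.** Put $n_t=\|\bar r_t\|$ and $n_{-1}=0$.

*The residuals decay.* Solving (6) on one link gives

$$
x_i-y_{ij}=\tfrac13(x_i-x_j)-\tfrac23(\mathcal Lz)_{ij}-\tfrac13(\mathcal Lz)_{ji}. \tag{14}
$$

The arc entries of $\gamma$ do not change during a slot, and they are zero in slot $0$. So, at the end of slot $t$, the arc entries of $\rho w=r-\gamma$ have total norm at most $n_t+n_{t-1}$. By (14), its node entries have total norm at most $\frac43\rho MR+n_t+n_{t-1}$. Since $\|\gamma_{t+1}\|\le n_t$ and $M\le D/6$,

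$$
\|r_{t+1}\|\le\tfrac29\rho DR+3n_t+2n_{t-1}.
$$

Also $\|r_0\|\le2\rho MR\le\rho DR$. As $\frac29+115/\tau_0\le1$, induction shows that Lemma 9 applies in every slot. Thus

$$
(\mathrm En_t^2)^{1/2}\le\frac{23\rho DR}{2^t\tau_0}. \tag{15}
$$

In particular, $\sum_t(t+1)n_t<\infty$ almost surely. Since $|\delta_{t+1}-\delta_t|\le n_t$, the mismatch converges, and $\mathrm E|\delta_\infty|\le46\rho DR/\tau_0$.

*The limit solves a tilted problem.* Fix a realization with $\sum_t(t+1)n_t<\infty$. Let $z^t$ and $\sigma^t$ be the values at the end of slot $t$, with $\sigma^t$ extended by zeros on the vertices $y_{ij}$. The sequence $z^t$ is bounded, by (14).

Update (4) reads $b_{t+1}=b_t+\rho\mathcal Lz^t+e_t$, where $e_t$ has entries $-\hat r_{ji}$ at the vertices $y_{ij}$ and zeros elsewhere. Thus $\|e_t\|\le n_t$. Put $e=\sum_te_t$, whose entries sum to $\delta_\infty$, and put $\omega_t=\rho\sum_{k\le t}z^k$. Since $\sigma^t+b_{t+1}=\gamma_{t+1}$,

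$$
\sigma^t+e+\mathcal L\omega_t=\varepsilon_t:=\gamma_{t+1}+\sum_{k>t}e_k,\qquad\sum_t\|\varepsilon_t\|<\infty. \tag{16}
$$

Let $x^\circ$ minimize $\sum_iF_i(x)+\delta_\infty^\top x$, and let $z^\circ$ have all entries equal to $x^\circ$. By Assumption 1 and the sum rule for subdifferentials, there are $\sigma_i^\circ\in\partial F_i(x^\circ)$ that sum to $-\delta_\infty$. The virtual graph is connected, so $\sigma^\circ+e+\mathcal L\omega^\circ=0$ for some $\omega^\circ$.

Write $|z|_{\mathcal L}^2=z^\top\mathcal Lz$. Monotonicity gives $(\sigma^t-\sigma^\circ)^\top(z^t-z^\circ)\ge0$. By (16), this is

$$
|\omega_t-\omega^\circ|_{\mathcal L}^2-|\omega_{t-1}-\omega^\circ|_{\mathcal L}^2+\rho^2|z^t|_{\mathcal L}^2\le2\rho\,\varepsilon_t^\top(z^t-z^\circ).
$$

The right side is absolutely summable. Hence $|\omega_t|_{\mathcal L}$ is bounded and $|z^t|_{\mathcal L}\to0$. The nodes therefore reach consensus, and every limit point is feasible.

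By convexity and (16),

$$
\sum_if_i(x_i^t)-f(x^\circ)\le(\varepsilon_t-e)^\top(z^t-z^\circ)-\omega_t^\top\mathcal Lz^t .
$$

So every limit point $\bar x$ satisfies $f(\bar x)+\delta_\infty^\top\bar x\le f(x^\circ)+\delta_\infty^\top x^\circ$, and minimizes the tilted objective. Comparing with a solution of (1) gives $f(\bar x)-f^\star\le2R|\delta_\infty|$. The expectation of the right side is at most $92\rho DR^2/\tau_0\le300\rho AR^2/\tau_0$. ∎

## VI. Variants: arbitrary predetermined schedules and a single time scale

### A. Arbitrary predetermined schedules

Theorem 4 does not cover short slots, or penalties that vanish or grow very fast. If they are fixed in advance and the durations stay bounded away from zero, these choices do not make AL–G exact either.

*Theorem 10.* Fix a network, link probabilities, and a deterministic schedule with $\inf_t\tau_t>0$ and arbitrary $\rho_t>0$. Let $f_i(x)=\frac{h_i}2(x-a_i)^2$ and $\mathcal X_i=\mathbb R$, with solution $x^\star$. For Lebesgue-almost every $(h,a)\in(0,\infty)^N\times\mathbb R^N$ and every node $k$,

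$$
\operatorname{Prob}\big(x_k^t\to x^\star\big)=0 .
$$

For these costs, (2)–(4) are affine maps of the *state* $(z,\hat y,b)$. In each slot $\Phi$ has a unique minimizer $z^\circ=(x^\circ,y^\circ)$. Call the state *active* if $z\ne z^\circ$. A *word* is a finite sequence of events, and it is *short* if its length is at most $(N+4M)^2$. The next lemma is proved in the Appendix.

*Lemma 11.* Fix $\rho$ and $b$. The affine hull of the images of a state under all short words contains $(z^\circ,y^\circ,b)$. If the state is active, this hull contains every state with the same $b$.

**Proof of Theorem 10.** Consider the state in which all entries of $z$ and $\hat y$ equal $x^\star+1$, with $b_i=-f_i'(x^\star+1)$ and $b_{ij}=0$. It is fixed by (2)–(4) for every penalty. Call it the *false equilibrium*.

Let $\mathcal C$ be the event that $x_k^t\to x^\star$. We claim that there is $\eta>0$ such that, whenever the state at the start of a slot $t$ is active, the conditional probability of $\mathcal C$ is at most $1-\eta$.

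Take three windows, each of length $\frac12\inf_t\tau_t$. Place them at the start of slot $t$, at the end of slot $t$, and at the start of slot $t+1$. Condition on all events outside the windows. Each triple of short words fills them with probability at least some $\eta>0$ that does not depend on $t$.

The states at the end of the third window that lead to $\mathcal C$ form an affine set, possibly empty. This set does not contain the false equilibrium. It therefore suffices to write the false equilibrium as an affine combination of the states produced by triples of short words. Since all maps are affine, we may choose an affine combination of words in each window separately.

- In the first window, use Lemma 11 to make every entry of $z-z^\circ$ equal to one. Each event replaces an entry of $z-z^\circ$ by a positive combination of its neighbors. So the state is still active when the second window begins.
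- In the second window, choose $(z,\hat y)$ so that (4) produces the vector $b$ of the false equilibrium. This is possible because, with $y=0$, the increments $\rho w_i$ and $\rho w_{ij}$ can be set freely through $x_i$ and $\hat y_{ji}$.
- In the third window, move to $(z^\circ,y^\circ,b)$, which is now the false equilibrium.

This proves the claim.

By Lévy's zero–one law, the conditional probability of $\mathcal C$ tends to one almost surely on $\mathcal C$. Hence, almost surely on $\mathcal C$, all but finitely many slots start in an inactive state. Such a slot does not change $z$. So $x_k^t=x^\star$ for some finite $t$.

For a given $t$ and given words in slots $0,\dots,t$, the difference $x_k^t-x^\star$ is a rational function of $(h,a)$. It is not identically zero: scaling $h$ to zero leaves $x^\star=\sum h_ia_i/\sum h_i$ unchanged and sends $x_k^t$ to zero. There are countably many such functions, and the union of their zero sets has measure zero. ∎

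### B. A single time scale

A related bias appears when the multipliers are updated after every communication round, whatever the primal update is.

Suppose that in round $t\ge1$ node $i$ sends $y_{ij}(t)$, an arbitrary integrable function of the past. The packet arrives with probability $\pi_{ij}$, independently of the past. Let $\hat y_{ij}(t)$ be the last value delivered, and let

$$
\nu_{ij}(t)=\nu_{ij}(t-1)+\rho\big(y_{ij}(t)-\hat y_{ji}(t)\big),
$$

with $\rho$ constant and $\nu(0)=\hat y(0)=0$. With $y_{ij}=x_i$, this is the dual update of the node-based ADMM in [15], when lost values are replaced by the last ones received.

*Proposition 12.* For all $t$, $\ \mathrm E\delta(t)=\rho\sum_{(i,j)}(1/\pi_{ij}-1)\,\mathrm E\hat y_{ij}(t)$.

*Proof.* Put $v=y_{ij}(t)-\hat y_{ij}(t-1)$. Then $\mathrm E[y_{ij}(t)-\hat y_{ij}(t)]=(1-\pi_{ij})\mathrm Ev$ and $\mathrm E[\hat y_{ij}(t)-\hat y_{ij}(t-1)]=\pi_{ij}\mathrm Ev$. The increment of $\delta$ is $\rho\sum(y_{ij}(t)-\hat y_{ij}(t))$. Sum over the rounds. ∎

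Suppose that such a method converges in $L^1$ on a smooth unconstrained problem, with all $\hat y_{ij}\to x_\infty$ and $\delta\to-\nabla f(x_\infty)$. We assume this convergence here and do not prove it. Then

$$
\mathrm E\nabla f(x_\infty)+\rho(A-2M)\,\mathrm Ex_\infty=0 .
$$

For convex quadratic $f$, the mean limit therefore minimizes $f(x)+\frac12\rho(A-2M)|x|^2$. If some link is lossy, the whole run computes, in the mean, one proximal step from the starting point.

## VII. Conclusion

We studied AL–G with finite inner loops and multiplier updates that use the last received values. Each update deletes the part of the residual that is in flight and thereby tilts the objective. For inner loops longer than $\tau^\star$ and penalties as in Assumption 2, the first inner loop determines the best attainable worst-case error on $\mathcal P(R)$, which is $\Theta(\rho_0AR^2/\tau_0)$ on every network.

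These results do not contradict the convergence theorem of [1] for the inner loop. They do not apply to its reliable broadcast variant AL–BG, which uses no stale values. We have not optimized $\tau^\star$ or the constants. The size of the floor remains open for shorter slots, for inner loops ended by a stopping rule, and for penalties adapted separately on each link.

## Appendix

**Proof of Lemma 6.** Under $\varphi$, the mean flow into and out of site $i$ is $d_i/D$. The mean flow into and out of each arc site is $1/D$. Hence $\mathrm ET_s\varphi=\varphi$.

Given the events, $T_s\mathbf 1_a$ is the law of a particle that starts at site $a$ and, whenever its site is emptied, moves to a uniformly chosen receiving site. Associate the site of $r_i$ with the vertex $x_i$, and the sites of $r_{ij}$ and $\hat r_{ji}$ with the vertex $y_{ij}$. Averaged over the events, the particle then performs a continuous-time random walk on the virtual graph. It leaves each vertex at the rate of that vertex's event and goes to a uniformly chosen neighbor. This walk is reversible, with weights $\deg/\operatorname{rate}$.

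We use two standard facts from [14].

- The commute time between two vertices equals the total weight, here $D$, times their effective resistance with unit conductances.
- For two independent copies of a finite, irreducible, reversible continuous-time chain, the expected meeting time from any starting states is at most the largest expected hitting time [14, Proposition 14.5].

The virtual graph has diameter at most $3\Delta+2$, and effective resistance is at most distance. The expected meeting time is therefore at most $(3\Delta+2)D$.

Drive two particles, started at sites $a$ and $b$, by the same events, and let them make the same choice whenever they move together. While they are at different vertices they follow different Poisson processes, so they move as independent walks. Once they are at the same vertex, its next event puts them on the same site for good. This takes expected time at most $D/2$.

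Their coalescence time $\zeta$ thus has mean at most $6\Delta D$. By the coupling inequality, applied conditionally on the events,

$$
\mathrm E\|T_s(\mathbf 1_a-\mathbf 1_b)\|\le2\operatorname{Prob}(\zeta>s).
$$

The integral of the right side is at most $12\Delta D\le s_\theta$. Markov's inequality and the Markov property give $\operatorname{Prob}(\zeta>12\Delta Dk)\le2^{-k}$ for integers $k\ge1$, which yields the bound at $s=s_\theta$. ∎

**Proof of Lemma 11.** In the coordinates $e=(z-z^\circ,\hat y-y^\circ)\in\mathbb R^{N+4M}$, the event at vertex $a$ is a linear map $E_a$. The affine hulls of the products of at most $n$ such maps increase with $n$, and they stop changing once two consecutive hulls agree. They lie in a space of dimension $(N+4M)^2$. Hence short words have the same affine hull as all words.

The hull of the images of $e$ is $e+U$, where $U$ is the span of the vectors $(W-I)e$ over all products $W$. The identity

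$$
(E_a-I)(W-I)=(E_aW-I)-(W-I)-(E_a-I)
$$

shows that $U$ is invariant under each $E_a-I$. Write $[x_i],[y_{ij}],[\hat y_{ij}]$ for the coordinate vectors.

Suppose that the state is active. Then some event changes $z$. If it is a tick of node $i$, then $[x_i]\in U$. If it is a delivery $j\to i$, then $U$ contains $\alpha[y_{ij}]+\beta[\hat y_{ji}]$ with $\alpha\ne0$. Applying $E_{x_i}-I$ again gives $[x_i]\in U$.

Now let $[x_i]\in U$ and $j\in\Omega_i$.

- Applying $E_{y_{ij}}-I$ to $[x_i]$ gives $[y_{ij}]\in U$.
- Applying $E_{y_{ji}}-I$ to $[y_{ij}]$ gives $\frac12[y_{ji}]+[\hat y_{ij}]\in U$.
- Applying $E_{x_j}-I$ to this vector gives $[x_j]\in U$.

The first step, applied at $j$, gives $[y_{ji}]\in U$, and hence $[\hat y_{ij}]\in U$. By connectivity, $U$ is the whole space.

If the state is inactive, one delivery on each arc produces $(z^\circ,y^\circ,b)$. ∎
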